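# SEPARATOR THRESHOLDS IN THE SAMPLE COMPLEXITY OF JOINT STRUCTURE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies approximate recovery of two ferromagnetic Ising graphs that agree on a known set of nodes. Each graph has $p$ nodes, degree at most $d$, and at most $k\le p/4$ edges of known weight $\lambda$. Between any two non-adjacent nodes, all paths of length at most $\gamma$ can be blocked by $\eta$ nodes. We mainly assume $d\to\infty$, $\lambda d\gg\log d$ and $k\ge d^7$, and tolerate $\beta k$ errors for a fixed $\beta<1/3$. For $\gamma=\infty$, the sample complexity is $\Theta(\log p/\tanh^2\lambda)$ plus a term equal to $e^{\Theta(\lambda d)}$ for $\eta\in\{1,2\}$, to $e^{(3+o(1))\lambda d}\log k$ for $\eta=3$, and to $e^{(4+o(1))\lambda d}\log k$ for $\eta\ge4$. For $\eta\le2$ and $k\ge e^{3\lambda d}$, the exponential cost stops multiplying $\log k$ at the radius $\gamma=e^{(\eta+o(1))\lambda d}\log k$. We also find the leading constant for fixed $\lambda$, fixed sufficiently large $d$, $\eta\le2$ and $\gamma\gg\log k$.

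***Index Terms*—** Ising models, approximate recovery, local separation, joint model selection.

## 1. INTRODUCTION

A small set of nodes that separates two non-adjacent nodes of a graphical model certifies their conditional independence. Graphs with small separators are therefore natural candidates for efficient structure learning [2]. Sihag and Tajer [1] considered pairs of such graphs with a common subgraph. Their Theorem 1 gives a necessary sample size for approximate recovery that is exponential in $\lambda^2\eta$ and $\lambda^{\gamma+1}d$ when $\lambda$ is bounded. It has no accompanying sufficient condition, and it suggests that small $\eta$ and large $\gamma$ remove the exponential cost.

We strengthen that theorem and supply sufficient conditions. In the regime described in the abstract, a cost exponential in $\lambda d$ remains even for $\eta=1$ and $\gamma=\infty$. What separation determines is whether this cost multiplies $\log k$, and with which exponent.

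### 1.1. Related Work

The theorem of [1] extends a single-graph bound of Scarlett and Cevher [3, Theorem 5], which builds on Tandon et al. [4]. To our knowledge, these are the best existing approximate recovery bounds for the separation class. The later papers [5, 6] give necessary and sufficient conditions for edge-bounded and degree-bounded pairs.

Without a separation constraint, Santhanam and Wainwright [7] used cliques with nearly constant spins to prove exponential lower bounds, and gave an upper bound with the factor $e^{4\lambda d}$. Gangrade et al. [8] obtained lower bounds with factors up to about $e^{2\lambda d}$. The hard graphs in both works have non-adjacent nodes with $\Theta(d)$ common neighbors, so they do not have small separators.

We borrow the use of nearly constant cliques from [7], Fano's inequality for approximate recovery from [3], and correlation screening followed by neighborhood search from [9]. We also use the classical Peierls argument, a counting argument in the style of Mader [10], and the link between local separators and short cycles found in Carmesin's work [11].

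## 2. GRAPH MODEL

Let $G_1,G_2$ be graphs on $\{1,\dots,p\}$ with edge sets $E_1,E_2$. They induce the same subgraph on a known set $V_c$ of $\lfloor\zeta p\rfloor$ nodes. A decoder receives $n$ samples from each graph, all independent, and returns edge sets $\hat E_1,\hat E_2$. We write $d_u$ for the degree of a node $u$ and $\partial A$ for the set of edges leaving a node set $A$.

## 3. PROBLEM FORMULATION

**Definition 1.** *For $\eta\ge1$ and $1\le\gamma\le\infty$, a graph is $(\eta,\gamma)$-separated if, for any two non-adjacent nodes, some set of at most $\eta$ other nodes meets every path of length at most $\gamma$ between them. It is admissible if it also has at most $k$ edges and degree at most $d$.*

As in [1, 3], adjacent nodes are unconstrained, so large cliques are allowed. Separation passes to induced subgraphs. The class $\bar{\mathcal I}$ of [1] consists of the pairs of admissible graphs that agree on $V_c$ and have at most $\lfloor\theta k\rfloor$ edges there. We assume $1\le k\le p/4$ throughout.

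### 3.1. Ising Model

For $x\in\{-1,1\}^p$, let $\mathrm{cut}(x)$ count the edges whose spins disagree. The model is
$$P_G(x)\propto\exp\Big(\lambda\sum_{uv\in E}x_ux_v\Big)\propto e^{-2\lambda\,\mathrm{cut}(x)},$$
where $\lambda>0$ is known. Define
$$\omega\triangleq\lambda d,\qquad \rho\triangleq\tanh\lambda,\qquad I\triangleq\lambda\rho-\log\cosh\lambda,\qquad n_0\triangleq\frac{\log(p^2/k)}{I}.$$
Here $I$ is the divergence of a sign with mean $\rho$ from a fair sign. Thus $\rho^2/2\le I\le\rho^2$ and $n_0=\Theta(\rho^{-2}\log p)$.

### 3.2. Recovery Criterion

Fix $\beta,\delta,\zeta,\theta\in(0,1)$. Following [1], let $n^*$ be the least $n$ for which some decoder achieves
$$\max_{(G_1,G_2)\in\bar{\mathcal I}}\mathbb P\Big[\min_{i\in\{1,2\}}|E_i\Delta\hat E_i|\ge\beta k\Big]\le\delta .$$
Our upper bounds hold even with the inner minimum replaced by a maximum. Requiring outputs in $\bar{\mathcal I}$ would therefore at most double their distortion.

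Several results concern the regime
$$d\to\infty,\qquad \omega/\log d\to\infty,\qquad k\ge d^7. \tag{L}$$
Under (L), each of $d$, $1/\rho$ and $1+\lambda$ is $e^{o(\omega)}$.

### 3.3. Comparison with Existing Works

Theorem 1 of [1] states that $n\ge(1-\delta-o(1))\max\{A_1,A_2\}$ is necessary, for tolerances that never exceed $k/8$. Its two terms satisfy
$$A_1\le\frac{2\log p}{\lambda\rho}\le n_0,\qquad A_2\le\frac{(\cosh2\lambda)^{d/2}}{\lambda}\le\frac{e^{\min\{1,\lambda\}\omega}}{\lambda}. \tag{1}$$
These follow from $2I\le\lambda\rho$, from $(1+\rho^{\gamma+1})/(1-\rho^{\gamma+1})\le\cosh2\lambda$, and from the parameter constraints of that theorem. A smaller tolerance only increases $n^*$, so we may compare at $\beta=1/8$.

## 4. MAIN RESULTS

### 4.1. Necessary Conditions

**Theorem 1.**

*(a) If $p\to\infty$ and $d\ge2/(1-\zeta)$, then $n^*\ge(1-o(1))n_0$ for all $\lambda,\eta,\gamma$.*

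*Under (L), the following also hold.*

*(b) For all $\eta$ and $\gamma$,*
$$n^*\ge\exp\Big(\Big(\frac{4(1-\beta)}{2-\beta}-o(1)\Big)\omega\Big).$$

*(c) Fix an integer $r\ge3$. If $\eta\ge r$ and $\beta<r/(r+6)$, then for all $\gamma$,*
$$n^*\ge e^{(\min\{r,4\}-o(1))\omega}\log k .$$

*(d) If $\gamma=o(\log k)$, then $n^*\ge e^{(4-o(1))\omega}\log k$ for all $\eta$.*

*(e) Fix $\eta\in\{1,2\}$ and $\alpha\in(0,1]$. If $k\ge e^{3\omega}$ and $\gamma\le e^{(\eta-\alpha)\omega}\log k$, then $n^*\ge e^{(\alpha-o(1))\omega}\log k$.*

By (1), part (a) is at least as strong as $A_1$ and removes the factor $1-\delta$. At $\beta=1/8$, part (b) has exponent $\frac{28}{15}\omega$, so it exceeds $A_2$ exponentially for every $\eta$ and $\gamma$. Parts (c) and (d) raise the exponent further and add the factor $\log k$.

### 4.2. Sufficient Conditions

**Theorem 2.** *For every $\epsilon>0$ there is $C=C(\epsilon,\beta,\delta)$ such that the following hold.*

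*(a) For all parameters, $n^*\le(1+\epsilon)n_0+Cd\rho^{-2}e^{4\omega}\log(2k)$.*

*(b) If $\eta\in\{1,2\}$ and $\gamma\ge Cd\,e^{\eta\omega}\log(2k/\rho)$, then*
$$n^*\le(1+\epsilon)n_0+Cd^2\rho^{-3}e^{(4+\eta)\omega}.$$

*(c) Under (L), if $\eta=3$ and $\gamma=\infty$, then $n^*\le Cn_0+e^{(3+o(1))\omega}\log k$.*

### 4.3. Scaling Regimes

Combining the theorems gives the following conclusions.

1. *Separator size.* Under (L), $n^*$ equals $\Theta(n_0)$ plus the term in the last column.

   | $\eta$ | $\gamma$ | Tolerance | Additional term |
   |---|---|---|---|
   | $1,2$ | $\infty$ | $\beta<1$ | $e^{\Theta(\omega)}$ |
   | $3$ | $\infty$ | $\beta<1/3$ | $e^{(3+o(1))\omega}\log k$ |
   | $\ge4$ | any | $\beta<2/5$ | $e^{(4+o(1))\omega}\log k$ |
   | any | $o(\log k)$ | $\beta<1$ | $e^{(4+o(1))\omega}\log k$ |

2. *Separation radius.* Assume (L), $\eta\le2$, $k\ge\sqrt p$ and $\log p\ge e^{7\omega}$, and fix $\alpha\in(0,1]$. If $\gamma\ge e^{(\eta+\alpha)\omega}\log k$, then $n^*/n_0\to1$. If $\gamma\le e^{(\eta-\alpha)\omega}\log k$, then $n^*/n_0\ge e^{(\alpha-o(1))\omega}$.

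3. *Fixed $\lambda$ and $d\ge2/(1-\zeta)$.* If $p\to\infty$, $\eta\le2$ and $\gamma/\log(2k)\to\infty$, then $n^*=(1+o(1))n_0$. The proofs give the same value for a single graph. Thus sharing yields no first-order saving here, because the worst pairs in $\bar{\mathcal I}$ need not share any edge.

**Remark.** The arXiv versions of [7, Theorem 3(a)] and [8, Theorem 2] state upper bounds with the factor $e^{2\omega}$ for known weights. These conflict with Theorem 1, and a small example shows that they cannot hold as stated. Take two distinct labeled octahedra, so $d=4$. Configurations with at most one minority spin have equal weights in both, and all other configurations cut at least six edges. The total variation distance is thus $O(e^{-12\lambda})$ as $\lambda\to\infty$, so $O(e^{8\lambda})$ samples cannot distinguish them. We do not use those statements.

## 5. PROOF OF THEOREM 1

### 5.1. Auxiliary Results

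We use Griffiths' inequalities [12]: $\mathbb E X_uX_v$ is nonnegative and does not decrease when edges are added. In particular, it is at least $\rho$ on edges. Flipping the spins of a set $A$ changes the probability of a configuration by a factor of at most $e^{2\lambda|\partial A|}$. The same flip gives the Peierls bound
$$P(\text{all edges of }\partial A\text{ disagree})\le e^{-2\lambda|\partial A|}. \tag{2}$$

**Lemma 1.** *Assume (L), fix $a>0$ and an integer $J\ge1$, and put $\mu=4J\log d/(ad)=o(\lambda)$. Let $F$ be a union of at most $J$ cliques, each with between $ad$ and $d+1$ nodes. For large $d$,*
$$\sum_{A\subseteq V(F)}e^{-\mu|\partial_FA|}\le3^J,\qquad P_F(\mathrm{cut}(X)\ge b)\le3^Je^{-(2\lambda-\mu)b}.$$

*Proof.* A cut of $F$ has at least $1/J$ times the total size of the cuts it induces in the cliques. So the sum is at most a product with one factor per clique. For a clique of size $m$, that factor is
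$$\sum_i\binom mi e^{-\mu i(m-i)/J}\le2\big(1+e^{-\mu m/(2J)}\big)^m\le2(1+d^{-2})^{d+1}\le3.$$
The second claim follows because $\sum_xe^{-2\lambda\,\mathrm{cut}(x)}\ge1$. ∎

**Lemma 2.** *Let $G$ be a random admissible graph with no edge inside $V_c$, and let $E^*\subseteq E$ have size at least $\beta'k$ for a fixed $\beta'>\beta$. Suppose that every randomized estimate $\hat E$ from $n$ samples with $|\hat E|\le2k$ satisfies $\mathbb E|E^*\cap\hat E|=o(k)$. Then eventually $n^*>n$.*

*Proof.* Draw $G_1,G_2$ independently from this law. The pair lies in $\bar{\mathcal I}$, and the samples of one graph act only as randomization for estimating the other. Success on graph $i$ requires $|\hat E_i|\le2k$ and $|E_i^*\cap\hat E_i|\ge(\beta'-\beta)k$. By Markov's inequality this has probability $o(1)$ for each $i$. ∎

The next lemma shows that clique membership is hard to learn when adjacent nodes rarely oppose the prevailing sign together.

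**Lemma 3.** *Assume (L). Let $H$ be an admissible graph on $o(p)$ nodes containing distinct $s$-cliques $K_1,\dots,K_M$. Let $U_i\subseteq K_i$ consist of $s_0\ge d/4$ nodes with no neighbors outside $K_i$, where $M\binom{s_0}2\ge\beta'k$ for a fixed $\beta'>\beta$.*

*Let $F$ be the set of edges meeting $U=\bigcup_iU_i$, and let $e_\sigma(x)$ count the edges of $F$ with both spins equal to $-\sigma$. Suppose that a sign-valued function $\sigma(x)$ and a number $\psi\ge e^{-4\lambda(s-1)}$ satisfy $\mathbb E_H\,e_{\sigma(X)}(X)\le k\psi$. Then*
$$n^*\ge e^{-o(\omega)}\psi^{-1}\log k .$$

*Proof.* Place $H$ outside $V_c$ and permute the labels of $U$ uniformly at random. The sets $U_i$ are disjoint. Let $E^*$ consist of the edges inside them.

*Information in the samples.* For $\sigma=\pm1$, put $y_v=\mathbf 1\{x_v=-\sigma\}$ and
$$w_\sigma(x)=\exp\Big(-2\lambda\,\mathrm{cut}_{E\setminus F}(x)-2\lambda\sum_v\deg_F(v)\,y_v\Big).$$
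This weight does not depend on the permutation. Since $\mathbf 1\{x_u\ne x_v\}=y_u+y_v-2y_uy_v$,
$$e^{-2\lambda\,\mathrm{cut}(x)}=w_\sigma(x)\,e^{4\lambda e_\sigma(x)}.$$
Let $Z=\sum_xe^{-2\lambda\,\mathrm{cut}(x)}$ and $Z_0=\sum_xw_+(x)$. Under $w_+/Z_0$, the spins of $U$ are independent, and each is negative with probability at most $e^{-2\lambda(s-1)}$. Splitting $Z$ according to the majority of three fixed spins of $U$ gives $Z\ge2Z_0(1-3e^{-4\lambda(s-1)})$.

The law $Q=(w_++w_-)/(2Z_0)$ therefore satisfies
$$D(P_H\|Q)\le4\lambda\,\mathbb E\,e_{\sigma(X)}(X)+\log(2Z_0/Z)\le(4\lambda k+6)\psi,$$
and the same bound holds for every permutation. For $n\le\log k/((1+\lambda)d^2\psi)$, the mutual information $\mathsf I$ between the permutation and the samples is thus $O(kd^{-2}\log k)$.

*Information needed.* Fix $\epsilon>0$ and a deterministic $\hat E$ with $|\hat E|\le2k$. We have $N\triangleq Ms_0=O(k/d)$ and $M\ge\beta'k/d^2$. By (L), eventually $s_0/\sqrt M\le k^{-1/5}$.

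Delete from $\hat E$ all pairs at nodes of $\hat E$-degree above $s_0\sqrt M$. This loses at most $4k/\sqrt M=o(k)$ edges of $E^*$. Now reveal the labels of the $N$ positions in order. Call a position a *hit* if its label is $\hat E$-adjacent to an earlier label in the same $U_i$. At most $s_0^2\sqrt M$ labels make a given position a hit.

An original overlap of $\epsilon k$ forces at least $j=\lceil\epsilon k/(2s_0)\rceil$ hits. Its probability is therefore at most
$$\frac{2^N(s_0^2\sqrt M)^jN^{N-j}}{N!}\le(2e)^Nk^{-j/5}\le \pi^*\triangleq e^{-c\epsilon(k/d)\log k}$$
for a constant $c>0$. By Fano's inequality, any estimate has overlap at least $\epsilon k$ with probability at most $(\mathsf I+\log2)/\log(1/\pi^*)=o(1)$. Lemma 2 completes the proof. ∎

We also need base graphs $\Gamma$ that are $r$-regular and $r$-edge-connected, and satisfy $|\partial B|\ge h|B|$ for all sets $B$ of at most half the nodes, with $h=h(r)>0$.

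- For fixed $r\ge3$, random regular graphs provide these for every large even order [13, 14].
- If $r-1$ is a prime congruent to $1$ modulo $4$, the Ramanujan graphs of [15] provide them with order $q(q^2-1)/2$ and girth at least $2\log_{r-1}q$, for large primes $q\equiv1\pmod{4(r-1)}$. They are $r$-edge-connected because they are connected and vertex-transitive [16]. Consecutive orders have ratio tending to $1$, by the prime number theorem for progressions.

**Lemma 4.** *Let $G$ be a union of cliques indexed by the nodes of a graph of girth greater than $2\gamma+1$. Suppose that two cliques intersect only if their indices are adjacent, and then in at most $\eta$ nodes. Then $G$ is $(\eta,\gamma)$-separated.*

*Proof.* Let $x,y$ be non-adjacent. Paths of length at most $\gamma$ from $x$ use only cliques within distance $\gamma$ of a fixed clique containing $x$, and these cliques form a tree. We may assume one of them contains $y$. Those containing $x$ and those containing $y$ form disjoint subtrees. Take a tree edge on the path between these subtrees. The intersection of its two cliques contains neither $x$ nor $y$ and blocks all the paths. ∎

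### 5.2. Part (a)

Choose $m=\lfloor(1-\zeta)p/2\rfloor$ centers outside $V_c$, each with $d$ slots. For large $p$ we have $dm\ge2k$. Repeat $k$ times: join a uniformly random unused slot to a uniformly random unused non-center. The resulting star forest is admissible, and its edges are exchangeable. Take $E^*=E$ and put $\ell=\log(p^2/k)$.

Given the earlier choices, the last edge $uv$ equals any specified pair with probability at most $8/(mp)$. If the samples were drawn with this edge omitted, then $uv\in\hat E$ would have probability at most $16k/(mp)=O(e^{-\ell})$.

The log-likelihood ratio of the true experiment to this one is the sum of $\log(1+\rho X_uX_v)$ over the samples. Under the true law it has mean $nI$ and variance $n\lambda^2(1-\rho^2)\le n\rho^2\le2nI$. For $n\le(1-\epsilon)n_0$, split according to whether it exceeds $(1-\epsilon/2)\ell$. Chebyshev's inequality gives
$$\mathbb P(uv\in\hat E)\le\frac8{\epsilon^2\ell}+O(e^{-\epsilon\ell/2})=o(1).$$
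Lemma 2 applies. ∎

### 5.3. Part (b)

Fix $0<a<2(1-\beta)/(2-\beta)$ and put $s=\lceil ad\rceil$. A component consists of a fixed $s$-clique outside $V_c$ and a fixed set of $s(d+1-s)$ leaves. Assign the leaves uniformly at random, $d+1-s$ to each clique node.

Use as many independent components as $k$ allows. They fit, because there are $O(k/d)$ clique nodes and at most $k$ leaves. The graph is $(1,\infty)$-separated. Let $E^*$ be the leaf edges, so that $|E^*|/k\to(1-a)/(1-a/2)>\beta$.

Summing out the leaves and applying Lemma 1, a clique has unequal spins with probability at most $e^{-(2a-o(1))\omega}$. If $n\le e^{(2a-\epsilon)\omega}$, then with probability $1-o(1)$ its spins are equal within every sample. On this event all assignments of its leaves have the same likelihood, so each possible leaf edge has posterior probability $1/s$. Hence $\mathbb E|E^*\cap\hat E|\le2k/s+o(k)=o(k)$. Apply Lemma 2, then let $\epsilon\to0$ and let $a$ approach its upper limit. ∎

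### 5.4. Parts (c) and (d)

*Construction.* Fix $r\ge3$ and a depth $j\ge0$. Let $t$ be the largest multiple of $2^j$ not exceeding $\min\{d/2,2d/r\}$, and put $s=d+1-t/2^j$. Replace each of the $M$ nodes of a base graph $\Gamma$ by an $s$-clique, called a *core*. Replace each edge of $\Gamma$ by a *link*, built as follows.

1. Join two roots by an edge of weight $t$.
2. Grow a complete binary tree of depth $j$ from each root, with weight $t/2^i$ on the edges of level $i$.
3. Identify the leaves of the two trees with distinct nodes of the two respective cores. Different links use different core nodes.
4. Replace each edge of weight $w$ by a clique on its two ends and $w-1$ new nodes.

The resulting graph $H$ has degree at most $d$. The weights describe a flow of value $t$, so any cut with the two cores on opposite sides contains at least $t$ edges of their link.

Choose $M$ so that $H$ has between $(1-o(1))k$ and $k$ edges. It then has $O(k/d)$ nodes. Let $U_i$ be the $s-r2^j$ nodes of core $i$ that belong to no link. A link has at most $\frac32t^2+O(d)$ edges, so there are at most $3d^2/r+O(d)$ link edges per core. If $t/2^j\le\epsilon d$, the sets $U_i$ therefore span a fraction at least
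$$\frac{(1-\epsilon)^2}{(1-\epsilon)^2+6/r}-o(1) \tag{3}$$
of the edges.

*Separation in (c).* Take $\epsilon$ small and $j\ge1$ large, so that (3) exceeds $\beta$. A new node from step 4 is separated from its non-neighbors by the two ends of its weighted edge. An internal tree node is separated from its non-neighbors by its three neighbors in the weighted tree. Any remaining non-adjacent pair lies in two different cores, and is separated by the $r$ roots of the trees attached to one of them. Thus $H$ is $(r,\infty)$-separated.

*Separation in (d).* Take $j=0$, $\epsilon=2/r$, and a Ramanujan base graph with $r$ a large constant. Again (3) exceeds $\beta$. The cliques are indexed by a subdivision of $\Gamma$, whose girth is $\Omega(\log k)$. By Lemma 4, $H$ is $(1,\gamma)$-separated.

*Minimum cut.* Choose $\sigma(x)$ so that at most $M/2$ cores have a strict majority of spins $-\sigma(x)$. Fix two nodes $u,v$ of one core. Let $\mathcal A$ be the family of connected node sets that contain $u,v$ and hold a strict majority of at most $M/2$ cores. If $X_u=X_v=-\sigma(X)$, the component of $u$ among the nodes with this spin lies in $\mathcal A$. By (2),
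$$P(X_u=X_v=-\sigma(X))\le\sum_{A\in\mathcal A}e^{-2\lambda|\partial A|}. \tag{4}$$

We claim that $|\partial A|\ge t^*\triangleq\min\{2(s-2),rt\}$ for all $A\in\mathcal A$. This is clear if some core has at least two nodes on each side. Otherwise each core has at most one exceptional node. Move these nodes, one at a time, to the side of their cores. Each move removes $s-1$ cut edges and adds at most $t/2^j\le s-1$. Afterwards, between $1$ and $M/2$ cores lie inside the set and the rest lie outside. At least $r$ links cross, which proves the claim.

*Counting cuts.* Let $H_i$ be core $i$ together with its $r$ links. It satisfies Lemma 1 with constants $a,J$ depending only on $r,j$. Each edge lies in at most two of the $H_i$, and distinct $H_i,H_{i'}$ intersect exactly when $i,i'$ are adjacent.

For $A\in\mathcal A$, let $B$ index the $H_i$ that meet $A$, and let $B_0$ index those contained in $A$. Then $B$ is connected in $\Gamma$ and contains all neighbors of $B_0$. Since $|B_0|\le M/2$, expansion gives $h|B_0|\le r|B\setminus B_0|$. Each $H_i$ with $i\in B\setminus B_0$ contains at least $ad-1$ cut edges. Hence $|\partial A|\ge cd|B|$ for a constant $c>0$, and
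$$3|\partial A|\ge cd|B|+\sum_{i\in B}|\partial_{H_i}A|.$$
There are at most $(er)^m$ connected $m$-sets containing a given node of $\Gamma$. Lemma 1 now gives, for large $d$,
$$\sum_{A\in\mathcal A}e^{-3\mu|\partial A|}\le\sum_{m\ge1}\big(er\,3^Je^{-c\mu d}\big)^m\le1 .$$
So (4) is at most $\psi\triangleq e^{-(2\lambda-3\mu)t^*}$. This number satisfies
$$e^{-4\lambda(s-1)}\le\psi\le e^{-(\min\{r,\,4(1-\epsilon)\}-o(1))\omega}.$$
Since $\epsilon$ can be taken arbitrarily small, Lemma 3 proves both parts. ∎

### 5.5. Part (e)

Take a $6$-regular Ramanujan base graph and subdivide each edge into a path of length $L=\lceil d\,e^{(\eta-\alpha)\omega}\rceil$. Replace every node of the subdivided graph by a clique of size $s=\lfloor d/2\rfloor$. Let adjacent cliques share $\eta$ nodes, with all shared sets disjoint. The degree is at most $d$.

Choose the base graph so that there are between $(1-o(1))k$ and $k$ edges. Because $k\ge e^{3\omega}$, its order is $\Theta(k/(Ld^2))\ge k^{1/4}$. The subdivided graph thus has girth $\Omega(L\log k)>2\gamma+1$, and Lemma 4 gives admissibility. Let $U_i$ consist of $s-6\eta$ unshared nodes of clique $i$. These sets span a fraction $1-o(1)$ of the edges.

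Choose one *anchor* in each shared set. Let $x,y$ be two anchors of a clique $K$, and consider the union of $K$ with the other cliques containing $x$ or $y$. Every cut of this union that separates $x$ from $y$ has at least $\eta(s-2)$ edges. For $\eta=1$ this holds because $K$ is cut. For $\eta=2$, either $K$ has at least two nodes on each side, or one of the anchors is alone on its side of $K$. In the latter case its second clique is cut too, giving at least $2(s-1)-1$ edges.

By Lemma 1 and Griffiths' inequalities, $P(X_x\ne X_y)\le e^{-(\eta-o(1))\omega}$. Likewise, any two nodes of one clique disagree with probability at most $e^{-(1-o(1))\omega}$.

Fix a reference anchor in each clique that corresponds to a base node, and let $\sigma(X)$ be their majority spin. Reference anchors of adjacent base nodes are at most $L+1$ anchor steps apart, so they disagree with probability at most $e^{-(\alpha-o(1))\omega}$. By expansion, the expected fraction of reference anchors that differ from $\sigma(X)$ obeys a bound of the same form.

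Assign each clique to a nearest base node, so that each base node receives $O(L)$ cliques. Any node of such a clique differs from the corresponding reference anchor with probability at most $e^{-(\alpha-o(1))\omega}$, as $\alpha\le1$. Lemma 3 therefore applies with $\psi=e^{-(\alpha-o(1))\omega}$. ∎

## 6. PROOF OF THEOREM 2

We decode each graph separately with failure probability at most $\delta/2$.

### 6.1. Screening and Part (a)

Write $\Sigma_T=\sum_{v\in T}X_v$ and $\pi_b(x)=e^{\lambda bx}/(2\cosh\lambda b)$. If $u$ has neighborhood $N$, its conditional law given the other spins is $\pi_{\Sigma_N}$. Put $\phi(b,b')=\sum_x\sqrt{\pi_b(x)\pi_{b'}(x)}$. For integers $b\ne b'$,
$$1-\phi(b,b')^2=\frac{\sinh^2(\lambda(b-b')/2)}{\cosh\lambda b\,\cosh\lambda b'}\ge\frac{\rho^2}{16}e^{-2\lambda|b|}. \tag{5}$$
Here we used $\cosh\lambda b'\le e^{\lambda|b-b'|}\cosh\lambda b$ and $1-e^{-\lambda}\ge\rho/2$. If $v\in N\Delta T$, conditioning on all spins except $X_v$ gives
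$$P(\Sigma_N\ne\Sigma_T)\ge\tfrac12e^{-2\lambda d_v}. \tag{6}$$

**Lemma 5.** *For each $\epsilon>0$ there are $\tau=\tau(\epsilon)\in(0,1/4]$ and $C=C(\epsilon,\beta,\delta)$ with the following property. Suppose that, in every admissible graph, each node has correlation above $\tau\rho$ with at most $\Lambda\ge1$ other nodes. Then*
$$n^*\le(1+\epsilon)n_0+Cd\rho^{-2}e^{4\omega}\log(2\Lambda).$$

*Proof.* Let $D_\tau$ be the divergence of a sign with mean $(1-\tau)\rho$ from a sign with mean $\tau\rho$. The ratio $D_\tau/I$ extends continuously to $(\tau,\rho)\in[0,1/4]\times[0,1]$ and equals $1$ at $\tau=0$. So some $\tau>0$ gives $D_\tau\ge I/(1+\epsilon)$ for all $\rho$. Pinsker's inequality also gives $D_\tau\ge\tau^2\rho^2/2$. Put $\nu=\beta\delta/(20d)$.

First take $\lceil(1+\epsilon)n_0+2(\tau\rho)^{-2}\log(1/\nu)\rceil$ samples, and keep the pairs with empirical correlation at least $(1-\tau)\rho$. By Hoeffding's inequality, an edge is dropped with probability at most $\nu$. By the Chernoff bound, a pair of correlation at most $\tau\rho$ is kept with probability at most $\nu k/p^2$. In expectation, at most $3k\nu$ nodes are incident to such mistakes. Every other node has a list of at most $\Lambda$ kept partners that contains its neighborhood. The list is empty if the node is isolated.

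Next take $n_2$ fresh samples. For each $u$, select a subset $T$ of its list, with $|T|\le d$, that maximizes the product of $\pi_{\Sigma_T}(X_u)$ over the samples. Apply Markov's inequality to the square root of the likelihood ratio. By (5) and (6), a given $T\ne N$ scores at least as high as $N$ with probability at most
$$\big(\mathbb E\,\phi(\Sigma_N,\Sigma_T)\big)^{n_2}\le\exp\big(-n_2\rho^2e^{-4\omega}/64\big).$$
Set $n_2=\lceil64\rho^{-2}e^{4\omega}(d\log(\Lambda+1)+\log(1/\nu))\rceil$. There are at most $2k$ non-isolated nodes, so in total at most $5k\nu$ neighborhoods are wrong in expectation.

Output all selected pairs. Each wrong neighborhood causes at most $2d$ errors, so the failure probability is at most $10d\nu/\beta=\delta/2$. ∎

Nodes in different components are independent, so $\Lambda=k$ is always valid. This proves (a).

### 6.2. Part (b)

**Lemma 6.** *If $G$ is admissible and $\gamma\ge(\eta d+1)(2R+1)$, then every ball of radius $R$ induces an $(\eta,\infty)$-separated graph.*

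*Proof.* Work inside the ball. Let $x,y$ be non-adjacent, and let $S$, with $|S|\le\eta$, block their paths of length at most $\gamma$. Consider $x$, $y$ and the neighbors of $S$ outside $S$, which are at most $\eta d+2$ nodes. Relate two of them if a path of length at most $2R+1$ joins them while avoiding $S$. Let $A$ be the class of $x$ under the transitive closure. The bound on $\gamma$ gives $y\notin A$.

Let $F$ be the set of edges between $S$ and $A$. A cycle of length at most $2R+1$ uses an even number of edges of $F$, since each of its maximal subpaths outside $S$ has both ends or neither end in $A$. The fundamental cycles of a breadth-first tree have at most this length and generate the cycle space. So every cycle uses an even number of edges of $F$.

A shortest $x$–$y$ path has length at most $2R$ and meets $S$. The same count shows that it uses an odd number of edges of $F$. Hence every $x$–$y$ path does, and so meets $S$. ∎

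**Lemma 7.** *Let a connected graph of degree at most $d$ be $(\eta,\infty)$-separated, with $\eta\le2$. If $u,v$ are at distance $z$, there are $\lfloor z/4\rfloor$ disjoint edge cuts separating them, each of size at most $\eta d/2$.*

*Proof.* Define levels by distance from $u$. For $i=1,5,9,\dots$ with $i\le z-3$, let $Y_i$ consist of the levels up to $i$. Let $Y_i'$ be the component of $v$ among the levels from $i+2$ onward. These sets are connected, and no edge joins them. Consider paths between them that meet them only at their ends.

Suppose that $\eta+1\le3$ such paths are disjoint. In a spanning tree of $Y_i$, some node is joined to their ends by paths that share only that node. This is where $\eta\le2$ is needed. The same holds in $Y_i'$. We obtain two non-adjacent nodes joined by $\eta+1$ internally disjoint paths, a contradiction.

By Menger's theorem, a set $S_i$ of at most $\eta$ nodes meets all these paths. Take it minimal, so that each of its nodes lies on one of them. Such a path meets $Y_i$ only at level $i$ and meets $Y_i'$ only at level $i+2$. In particular, $u,v\notin S_i$. For $i'\ge i+4$, the set $S_{i'}$ and its neighbors lie in $Y_i'$ at levels at least $i+3$. So the sets $S_i$ are pairwise disjoint and non-adjacent.

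Let $W$ be the component of $u$ after deleting $S_i$. The cuts $\partial W$ and $\partial(W\cup S_i)$ are disjoint, separate $u$ from $v$, and consist of edges incident to $S_i$. One of them has at most $\eta d/2$ edges. ∎

By the random-cluster representation [12], $\mathbb E X_uX_v$ is at most the probability that $u,v$ remain connected when edges are deleted independently with probability $e^{-2\lambda}$. Each cut of Lemma 7 is entirely deleted with probability at least $1/\xi$, where $\xi=e^{\eta\omega}$. Set
$$R=4\Big\lceil\xi\log\frac{2k}{\tau\rho}\Big\rceil,\qquad R_0=4\Big\lceil\xi\log\frac2{\tau\rho}\Big\rceil .$$
For large enough $C$, the hypothesis on $\gamma$ lets us apply Lemma 6, and hence Lemma 7, to the ball of radius $R$ around $u$.

If $u$ remains connected to $v$, then within this ball it remains connected either to $v$ or to one of at most $k$ nodes at distance $R$. For $v$ at distance at least $R_0$, it follows that
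$$\mathbb E X_uX_v\le e^{-R_0/(4\xi)}+ke^{-R/(4\xi)}\le\tau\rho .$$
Lemma 5 applies with $\Lambda=(d+1)^{R_0}$, for which $\log(2\Lambda)=O(\xi d/\rho)$. This proves (b). ∎

### 6.3. Part (c)

*Decoder.* Use $O(\rho^{-2}\log p)=O(n_0)$ samples and threshold the correlations at $\rho/2$. This identifies the at most $2k$ non-isolated nodes with probability at least $1-\delta/4$. On these nodes, consider all events of the forms

- $\{X_u=x,\ \Sigma_T=b,\ \Sigma_{T'}=b'\}$ with $|T|,|T'|\le d$;
- $\{\text{all pairs in }D\text{ disagree}\}$ with $|D|\le4d$.

There are $k^{O(d)}$ of them. Fix $\epsilon>0$ and put $\psi=e^{-(3+\epsilon)\omega}$. The binary divergence satisfies $D(y\|y')\ge(\sqrt y-\sqrt{y'})^2$. By the Chernoff bound, $O(\psi^{-1}d\log k)$ fresh samples estimate the square roots of all these probabilities to within $\sqrt\psi$, with probability at least $1-\delta/4$.

Output any admissible graph $G'$ on these nodes that fits the estimates to this accuracy. Its law $P'$ and the true law $P$ satisfy
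$$\big|\sqrt{P(\mathcal E)}-\sqrt{P'(\mathcal E)}\big|\le2\sqrt\psi \tag{7}$$
for every listed event $\mathcal E$. We show that (7), which is symmetric in $G$ and $G'$, forces $|E\Delta E'|<\beta k$.

*Step 1: errors involve few nodes.* Let $N,N'$ be the two neighborhoods of $u$. Fix $b\ne b'$, and apply (7) with $T=N$, $T'=N'$ and $x=\pm1$. The two resulting vectors of square roots are multiples of the unit vectors $\sqrt{\pi_b}$ and $\sqrt{\pi_{b'}}$. Hence
$$P(\Sigma_N=b,\ \Sigma_{N'}=b')\,\big(1-\phi(b,b')^2\big)\le8\psi .$$
Summing and using (5) gives
$$P(\Sigma_N\ne\Sigma_{N'})\le e^{2\lambda d_u-(3+\epsilon-o(1))\omega}. \tag{8}$$
By (6), every $uv\in E\Delta E'$ has $d_u+d_v>3d/2$, so both degrees exceed $d/2$. The set $V^*$ of nodes incident to $E\Delta E'$ thus has size at most $4k/d$. We may assume $|V^*|\ge4$.

*Step 2: few edges in $V^*$ lie outside large cliques.* Put $a=\beta/100$. In either graph, call a clique *big* if it lies in $V^*$ and has at least $ad$ nodes. Call an edge inside $V^*$ *heavy* if it lies in a big clique, and *light* otherwise.

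A non-complete $(3,\infty)$-separated graph on at least five nodes is the union of two smaller induced subgraphs that share exactly three nodes. Repeating this splits $G[V^*]$ into pieces of sizes $N_i\ge4$ with $\sum_i(N_i-3)=|V^*|-3$. Each piece is complete or has four nodes, and every clique lies in a piece.

Every maximal big clique is a piece, so their number is $m=O(k/d^2)$. Light edges lie in pieces with $N_i<ad$, and such a piece has at most $\binom{N_i}2\le2ad(N_i-3)$ edges. So $G$ has at most $8ak$ light edges. The same statements hold for $G'$.

By Lemma 1, Griffiths' inequalities and (7), the ends of a heavy edge of $G'$ disagree with $P$-probability at most $d^{-2}$.

*Step 3: a set $W$ with $|\partial_GW|\le3d/2$ cuts fewer than $4d$ heavy edges of $G'$.* Suppose it cuts a set $D$ of $4d$ such edges. Under $P$, they all agree with probability at least $1/2$. Flipping $W$ shows that they all disagree with probability at least $\frac12e^{-3\omega}$.

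Let $Y$ count the disagreeing pairs of $D$, and let $\mathbb E''$ refer to $G'$ with $D$ removed. Griffiths' inequality gives $\mathbb E''Y\le|D|/2$. By Jensen's inequality,
$$P'(Y=|D|)\le\frac{e^{-2\lambda|D|}}{\mathbb E''e^{-2\lambda Y}}\le e^{-\lambda|D|}=e^{-4\omega}.$$
This contradicts (7).

*Step 4: counting the edges of $E'\setminus E$.* Call these edges *false*. At most $8ak$ of them are light.

Suppose $u\in V^*$ lies in no big clique of $G$, so that all its $G$-edges inside $V^*$ are light. The number of false heavy edges at $u$ is at most the total number of light edges at $u$ in the two graphs. Otherwise $X_u(\Sigma_{N'}-\Sigma_N)>0$ whenever all heavy $G'$-edges at $u$ agree. That event has $P$-probability at least $1-1/d$, contradicting (8). Summing over $u$, at most $32ak$ false heavy edges have such an end.

Every remaining false edge joins two distinct maximal big cliques $K,K'$ of $G$. Any two such cliques contain non-adjacent nodes $x\in K$ and $y\in K'$, which are separated in $G$ by a set $S$ with $|S|\le3$. Either the component of $x$ in $G-S$ or its union with $S$ has boundary at most $3d/2$. This set $W$ contains $K\setminus S$ and avoids $K'\setminus S$.

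Assign every maximal big clique to the side of $W$ that holds most of its nodes, breaking ties arbitrarily. Call a node *displaced* if it lies opposite to one of these cliques containing it. A displaced node meets at least $ad/2$ cut edges, so $W$ displaces at most $6/a$ nodes.

Successively choose such sets for pairs of cliques that have not yet been assigned to opposite sides. Each choice strictly refines a partition of the $m$ cliques, so fewer than $m$ sets distinguish all pairs. Every remaining false edge is cut by a chosen set or has a displaced end. By Step 3, there are at most $m(4d+6d/a)=O(k/d)$ such edges.

Thus $|E'\setminus E|\le40ak+o(k)$. By symmetry, $|E\Delta E'|\le80ak+o(k)<\beta k$. Since $\epsilon$ was arbitrary, (c) follows. ∎

## 7. CONCLUSION

Under (L), with $\gamma=\infty$ and $\beta<1/3$, an exponential cost multiplies $\log k$ exactly when separators may have at least three nodes. Its exponent is $3\lambda d$ for three nodes and $4\lambda d$ for four or more. For one or two nodes and $k\ge e^{3\lambda d}$, we located the radius at which this product disappears. The results leave open the exact exponent of the additive term for $\eta\le2$, the exact exponents at intermediate radii for $\eta\le3$, and the dependence on larger tolerances.
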